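# Exact and Rate-Optimal Comparison of Rankings using Clickthrough Data from Top-Down Readers

Claude

*Autonomous unpublished manuscript*

## Abstract

Joachims showed that clicks on a combined ranking identify the better of two retrieval functions, provided that the clicks treat both functions symmetrically. This paper gives an experiment that needs no such assumption. Users read from the top to an unobserved depth. Their depth and the links that attract them may be arbitrary, but must not depend on the list shown. For every such user and every pair of rankings, a difference of two click counts has expectation exactly 1/32 of the effect that an A/B test measures. Its variance for that user is at most $1.04\,m$, where $m$ is the largest number of links that a prefix of one ranking has and the equally long prefix of the other lacks. The resulting worst-case sample size is optimal up to a constant factor for every pair of rankings, and it does not depend on the list length $n$. On a pair with $m=1$, balanced, team-draft and optimized interleaving need $\Omega(n)$ times more queries in the worst case, however their clicks are scored, and A/B tests need $\Omega(n^2)$ times more. A second experiment gives exact comparisons when stopping depends on the set of links already read.

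## 1 Introduction

Two retrieval functions can be compared by showing each to half of the users. Such an A/B test measures the right quantity, but differences between users can drown a small effect. Joachims [10] proposed showing every user a combination of both rankings. His main theorem says that the ranking with the larger expected share of clicks is the one with more relevant links. It assumes that clicks are spread symmetrically over the two rankings once relevance is accounted for. This can fail when the rankings overlap [16]. The theorem also does not say how many queries a comparison takes.

This paper addresses both points for users who read from the top, with a depth and a set of attractive links that do not depend on the list shown. The main result, Theorem 2, gives an exact identity for each user. It also bounds the noise by the *width* of the pair of rankings, which is the largest disagreement between two prefixes of equal length. Under a relevance assumption modeled on Joachims's first one, the equivalence between clicks and relevance follows. The experimenter needs neither reading depths nor examination probabilities.

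Theorems 3 and 4 determine the worst-case sample size for every pair of rankings, up to a constant factor. Theorem 5 shows that clicks on the lists used by the standard methods cannot attain it in general. Theorem 6 treats users who stop once the links they have read satisfy them.

## 2 Previous Work

Radlinski et al. [16] found the bias of Joachims's balanced interleaving and introduced team-draft interleaving. Probabilistic interleaving [7], optimized interleaving [14] and pairwise preference multileaving [12] were designed to report a tie under random clicks and to recognize a ranking that dominates the other. These requirements leave open what happens when each ranking is better in some places. Oosterhuis and de Rijke [13] showed that team-draft, probabilistic and optimized interleaving can then contradict an A/B test. Their own estimator is unbiased when the examination probabilities are known.

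Bi et al. [1] reweight balanced interleaving to remove its bias under random clicks. Simionato et al. [17] extend this to trust bias, using the viewed positions and the bias curve. They note that the outcome can still disagree with an A/B test.

The closest results on efficiency are the following. Iizuka et al. [8] analyze a method that flips one coin per position. They assume disjoint rankings and leave shared links open. Cheng et al. [5] find optimal sign-preserving designs for unordered assortments under independent demand and multinomial logit choice. Their models have no positions or reading depths. Jeunen [9] reduces the variance of A/B tests by exploiting overlap between the policies. The present paper concerns ordered, overlapping lists with hidden depths, and its main lower bound ranges over all ways of choosing lists and analyzing clicks.

Several ingredients are borrowed:

- Placing a random subset of items at the rank one of the two systems gives them comes from the seller-side experiments of Ha-Thuc et al. [6]; see also [19].
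- Counting clicks at such ranks is a form of the item-position estimator of Li et al. [11].
- Independent local coin flips appear in FairPairs [15].
- The blocks in Section 6.3 form a switchback design [2] over positions.
- Filling a list in order of best rank, and using the last click as evidence of depth, are due to Joachims [10].

The new step is a randomization under which the last click can be used to discard all but a few clicks without introducing bias.

## 3 Bias in Merged Rankings

Let $A=(a_1,\dots,a_n)$ and $B=(b_1,\dots,b_n)$ be different orderings of the same $n$ links. Write $A_j$ and $B_j$ for the sets of their first $j$ links. Define

$$m_j=|A_j\setminus B_j|=|B_j\setminus A_j|,\qquad m=\max_j m_j .$$

The number $m$ is the *width* of the pair. Moving one link any distance gives width one, and so does exchanging any number of disjoint pairs of neighbors.

Top-$k$ lists with different links are covered by appending to each list the links it lacks. This does not increase the width, since $m_j\le n-j\le m_k$ for $j\ge k$. If only $k$ results are displayed, all reading depths below are at most $k$.

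Many established methods are instances of one setup.

**Experiment Setup 1 (Merged Rankings)** *The user is shown a list in which every prefix has the form $A_i\cup B_j$. The clicks are recorded and may be analyzed in any way.*

This is the family of lists allowed by Radlinski and Craswell [14]. It contains the lists of balanced and team-draft interleaving, and also $A$ and $B$ themselves.

An example from [16] shows the difficulty. Let $A=(1,2,3,z)$ and $B=(z,1,2,3)$, with all links equally relevant. The user reads everything and clicks one link uniformly at random. The rule of [10] credits the ranking that places the clicked link higher, so $A$ wins three times out of four. Hiding the origin of the links therefore does not guarantee the symmetry that the theorem in [10] assumes. Section 6.2 shows that on longer lists of this kind, no scoring rule is both correct and efficient.

## 4 Unbiased Clickthrough Data from Probes

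The new experiment follows the three design criteria of [10]. It should be blind, its clicks should have a definite meaning, and its lists should remain useful.

### 4.1 An Experiment Setup with Probes

For a link $d$, let $p(d)\le q(d)$ be its two ranks. Call $d$ *disputed* if $p(d)<q(d)$.

**Experiment Setup 2 (Probes)** *Algorithm 1 below selects some disputed links as probes. Each probe is shown at its rank in $A$ or at its rank in $B$, according to a fair coin. A click on a probe $d$ is* counted *if the user clicks on no position greater than $q(d)$. Let $C_a$ and $C_b$ be the numbers of counted clicks on probes shown at their rank in $A$ and in $B$, respectively.*

Intuitively, a click beyond $q(d)$ proves that the user would have reached $d$ in either ranking. The link then contributes nothing to the difference between them, and counting it would only add noise.

For example, let $A=(1,2,3,4,5,z)$ and $B=(z,1,2,3,4,5)$. Suppose that probe 2 takes its rank in $A$ and probe 4 its rank in $B$, giving the list $(1,2,z,3,4,5)$. If the user clicks links 2 and 4, the first click is discarded because $q(2)=3$. Hence $C_a=0$ and $C_b=1$.

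### 4.2 Computing the Combined Ranking

The *span* of a disputed link is $I(d)=\{p(d),\dots,q(d)-1\}$. Its *sign* $\sigma(d)$ is $+1$ if $A$ ranks it higher and $-1$ otherwise. The links whose span contains $j$ are those of $A_j\setminus B_j$, with sign $+1$, and those of $B_j\setminus A_j$, with sign $-1$.

For each sign separately, divide the disputed links into *layers*. The first layer is an inclusion-minimal set of links whose spans have the same union as all spans of that sign. Remove it and repeat. Sort each layer by $p$ and split it into two *lanes*, consisting of its odd-numbered and its even-numbered members. *Group $i$* consists of the four lanes from the $i$-th layers of the two signs. Some lanes may be empty.

The first part of the next lemma is the classical splitting of a minimal interval cover.

**Lemma 1** *Within a lane, the closed intervals $[p(d),q(d)]$ are pairwise disjoint. If some span in group $i$ contains $j$, then $i\le m_j$. In particular, there are at most $m$ groups.*

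**Proof** No span of a layer is covered by the others. So both $p$ and $q$ increase strictly along the sorted layer $d_1,d_2,\dots$. If $p(d_{t+2})\le q(d_t)$, the spans of $d_t$ and $d_{t+2}$ would cover that of $d_{t+1}$. This proves the first claim.

A link in layer $i$ was still present when the earlier layers of its sign were formed. If its span contains $j$, each of the layers $1,\dots,i$ therefore has a span containing $j$. Only $m_j$ spans of that sign contain $j$. ∎

**Algorithm 1 (Combine Rankings with Probes)** *All random choices are uniform and independent.*

1. *In each group, choose one of the four lanes.*
2. *At each position $j$ with $a_j\ne b_j$, nominate $a_j$ or $b_j$.*
3. *A disputed link $d$ is a probe if its lane was chosen and it was nominated at both $p(d)$ and $q(d)$. Let $T$ be the set of probes.*
4. *For each $d\in T$ draw $\xi(d)\in\{+1,-1\}$. Place $d$ at its rank in $A$ if $\xi(d)=+1$, and at its rank in $B$ otherwise.*
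5. *Fill the free positions from the top with the remaining links in order of increasing $p$, breaking ties by a fixed rule.*

Every disputed link becomes a probe with probability exactly $1/16$. By step 2, no position is a rank of two probes, so step 4 has no collisions.

**Theorem 1** *The list produced by Algorithm 1 has the following properties.*

*(a) No link $d$ appears before position $p(d)$.*

*(b) A link $d$ that is not a probe appears no later than position $p(d)+3m-1$.*

*(c) For fixed $T$, changing $\xi(d)$ leaves all positions greater than $q(d)$ unchanged.*

**Proof** By Lemma 1, at most $m_j$ probes have a span containing $j$.

(a) Let $x_j$ be the number of probes in the first $j$ positions. Let $u_j\le m_j$ be the number of probes with $p\le j$ that are placed after position $j$. There are $|A_j\cup B_j|=j+m_j$ links with $p\le j$, so

$$(j-x_j)+(m_j-u_j)$$

non-probes have $p\le j$. They come first in step 5. Hence they fill all $j-x_j$ free positions up to $j$, and then the next $m_j-u_j$ free positions. This proves (a).

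(b) Let a non-probe with $p=j$ appear at position $t>j$. By the preceding count, at most $f=m_j-u_j-1$ free positions lie strictly between $j$ and $t$. Classify the probes placed strictly between $j$ and $t$ by their unused rank.

- If it is at most $j$, the probe is one of the $u_j$ counted above.
- If it is at least $t$, the span contains $t-1$. There are at most $m$ such probes.
- Otherwise it is a free position strictly between $j$ and $t$, and different probes give different positions. There are at most $f$ such probes.

Thus $t-j-1\le 2f+u_j+m\le 3m-2$.

(c) Changing $\xi(d)$ moves no other probe and preserves the number of free positions up to $q(d)$. Step 5 therefore assigns the same links to all later free positions. ∎

Property (a) is the considerateness requirement of [12]. Property (b) limits the delay of the links that are not shown at one of their own ranks by design. Property (c) is what makes the counting rule unbiased.

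## 5 Theoretical Analysis

This section first relates the counts to the A/B effect and to relevance, and then derives a test.

### 5.1 Connecting Clickthrough, the A/B Effect and Relevance

**Assumption 1** *Each query comes with a set $X$ of attractive links and a depth $L\in\{0,\dots,n\}$, neither of which depends on the experimenter's choice of list. The user clicks exactly the links of $X$ in the first $L$ positions.*

Neither $X$ nor $L$ is observed. A *population* is any distribution of $(A,B,X,L)$ with bounded list length. Random clicking is included through the randomness of $X$. The examination curve $\Pr(L\ge j)$ may be any non-increasing function, and depth may be correlated with the user's interests and with the two rankings.

The user's *A/B effect* is the number of clicks on $A$ shown alone minus the number on $B$ shown alone:

$$\tau=|X\cap A_L|-|X\cap B_L|. \tag{1}$$

Note that $|\tau|\le m$. For graded relevance values $r(d)\in[0,1]$, let

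$$R_a=\sum_{d\in A_L}r(d),\qquad R_b=\sum_{d\in B_L}r(d)$$

be the relevance that the user would encounter in each ranking. The next assumption serves only to pass from clicks to relevance.

**Assumption 2** *There are random variables $\beta$ and $\epsilon$ such that, for every link $d$,*

$$\Pr(d\in X\mid A,B,L,r,\beta,\epsilon)=\beta+\epsilon\, r(d),$$

*and $\mathcal E(\epsilon\mid R_a-R_b)=\epsilon_0$ for a constant $\epsilon_0>0$.*

This is the counterpart of Joachims's first assumption. His symmetry assumption is not needed, and the user in Section 3 satisfies both assumptions above. The two sets of hypotheses are not nested, since his concern the clicks within his experiment and these concern the user. Also, $R_a$ and $R_b$ refer here to each ranking shown alone, so they do not depend on the experiment.

**Theorem 2** *Consider Experiment Setup 2 under Assumption 1. For every pair of rankings of width $m$ and every $(X,L)$,*

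$$\mathcal E(C_a-C_b\mid A,B,X,L)=\tau/32, \tag{2}$$

$$C_a+C_b\le m, \tag{3}$$

$$\operatorname{Var}(C_a-C_b\mid A,B,X,L)\le 1.04\,m. \tag{4}$$

*In every population that also satisfies Assumption 2,*

$$\mathcal E(C_a)-\mathcal E(C_b)=\frac{\epsilon_0}{32}\bigl(\mathcal E(R_a)-\mathcal E(R_b)\bigr). \tag{5}$$

*In particular, $\mathcal E(R_a)>\mathcal E(R_b)$ if and only if $\mathcal E(C_a)>\mathcal E(C_b)$, and likewise for $<$ and $=$.*

**Proof** Fix $A,B,X,L$.

*The number of counted clicks.* Let $\ell$ be the position of the last click, if there is one. A probe with a counted click satisfies $p(d)\le\ell\le q(d)$. By Lemma 1, each chosen lane has at most one such link, and at most $m$ lanes are chosen. This gives (3).

*A decomposition.* Let $K$ be the set of disputed links $d\in X$ with $L\in I(d)$. Then

$$|K|\le 2m,\qquad \tau=\sum_{d\in K}\sigma(d).$$

For a probe $d$, let $G_d$ indicate that no position greater than $q(d)$ is clicked. Its contribution to $C_a-C_b$ is $\xi(d)G_d$ if it is clicked, and zero otherwise. There are three cases.

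- If $d\notin X$ or $L<p(d)$, the contribution is zero. Put $H_d=0$.
- If $d\in K$, then $G_d=1$. The link is clicked exactly when it is at position $p(d)$, that is, when $\xi(d)=\sigma(d)$. It contributes $(\sigma(d)+\xi(d))/2$. Put $H_d=1/2$.
- If $d\in X$ and $L\ge q(d)$, the link is clicked at either rank. It contributes $\xi(d)G_d$. Put $H_d=G_d$.

Therefore $C_a-C_b=U+M$, where

$$U=\frac12\sum_{d\in K}\sigma(d)\,\mathbf 1[d\in T],\qquad M=\sum_{d\in T}\xi(d)H_d .$$

*The mean.* Condition on $T$. By Assumption 1, $G_d$ is determined by the links at positions greater than $q(d)$. By Theorem 1(c), $H_d$ is therefore unaffected by the coin of any probe $e$ with $q(e)\le q(d)$. Taking $e=d$ gives $\mathcal E(M\mid T)=0$. Since $\Pr(d\in T)=1/16$, we have $\mathcal E(U)=\tau/32$. This proves (2).

*The variance.* Take distinct probes with $q(e)\le q(d)$. The product $\xi(d)H_dH_e$ does not depend on $\xi(e)$, so the corresponding cross term of $M^2$ has conditional mean zero. In each of the three cases, $\mathcal E(H_d^2\mid T)$ is at most the conditional probability that $d$ receives a counted click. (In the second case these are $1/4$ and $1/2$, and otherwise they are equal.) Thus

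$$\mathcal E(M^2\mid T)=\sum_{d\in T}\mathcal E(H_d^2\mid T)\le\mathcal E(C_a+C_b\mid T)\le m. \tag{6}$$

Each indicator in $U$ has variance $15/256$. Two of them are independent unless their links share a group or a rank. Links of $K$ in the same group lie in different lanes, because both spans contain $L$. So in either situation the two links cannot both be probes, and the covariance is $-1/256$. A link of $K$ shares its group with at most three other links of $K$, and shares a rank with at most two. Hence

$$\operatorname{Var}(U)\le\frac14\cdot 2m\cdot\frac{15+5}{256}<0.04\,m. \tag{7}$$

As $U$ is a function of $T$ and $\mathcal E(M\mid T)=0$, the two parts are uncorrelated. Adding (6) and (7) gives (4).

*Relevance.* Both $A_L$ and $B_L$ have $L$ links, so the terms in $\beta$ cancel in (1):

$$\mathcal E(\tau\mid A,B,L,r,\beta,\epsilon)=\epsilon\,(R_a-R_b).$$

Conditioning on $R_a-R_b$ yields $\mathcal E(\tau)=\epsilon_0\,\mathcal E(R_a-R_b)$. Together with (2), this proves (5). ∎

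Suppose instead that a user's click probability is an arbitrary function of the link and its position, as under trust bias. Counting *all* clicks on probes then gives $1/32$ of the A/B effect in expectation, since each disputed link is a probe at each of its ranks with probability $1/32$. This is the argument of [11]. Bounds (3) and (4) are not claimed for that count.

### 5.2 Hypothesis Tests

Let $W=32(C_a-C_b)$. If all pairs in the population have width at most $m$, Theorem 2 gives

$$\mathcal E(W)=\mathcal E(\tau),\qquad \operatorname{Var}(W)\le\operatorname{Var}(\tau)+1065\,m. \tag{8}$$

The term $\operatorname{Var}(\tau)$ would remain even if an assessor supplied $X$ and $L$ for every query and we averaged $\tau$ itself. The price of using clicks is the additive term.

**Theorem 3** *Under Assumption 1, let all pairs have width at most $m$. Suppose that $\operatorname{Var}(\tau)\le v$ and $|\mathcal E(\tau)|\ge\Delta$, where $0<\Delta\le1/2$. Over*

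$$N\ge\frac{2v+2150\,m}{\Delta^2}\,\ln\frac1\delta$$

*independent queries, the sum of $C_a-C_b$ has the sign of $\mathcal E(\tau)$ with probability at least $1-\delta$. The choice $v=m^2$ is always admissible.*

**Proof** Consider i.i.d. variables with variance at most $V$ that lie within $b$ of their mean. Bernstein's inequality [3] bounds the probability of a one-sided deviation of their average by at least $\Delta$ by

$$\exp\left(-\frac{N\Delta^2}{2V+2b\Delta/3}\right).$$

Apply it to $W$, with $V=v+1065m$ from (8) and $b=33m$ from (3). The last claim follows from $|\tau|\le m$. ∎

For width one, $C_a-C_b\in\{-1,0,1\}$. The binomial sign test used in [10] is then an exact test of $\mathcal E(\tau)=0$.

## 6 Optimality and Scope

In this section a *method* uses a fixed number $N$ of independent queries. It may choose its lists randomly and adaptively, and may analyze the clicks in any way. Let $0<\delta\le1/8$ and $\lambda=\ln(1/(4\delta))$. The lower bounds use the standard two-point argument, with $\chi^2(P\|Q)=\sum (P-Q)^2/Q$.

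**Lemma 2** *Suppose that, for every list a method may show, the observations from one query under two populations satisfy $\chi^2(P_+\|P_-)\le\gamma$. If the method distinguishes the populations with error at most $\delta$ under each, then $N\ge\lambda/\gamma$.*

**Proof** The Kullback–Leibler divergence is at most $\chi^2$. By the chain rule, the divergence between the complete records is at most $N\gamma$. The Bretagnolle–Huber inequality [18] says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So $2\delta\ge\frac12e^{-N\gamma}$. ∎

All populations in Sections 6.1 and 6.2 also satisfy Assumption 2, with $r$ the indicator of $X$, $\beta=0$ and $\epsilon=1$. The bounds there apply equally to comparing relevance.

### 6.1 Can Any Method Use Fewer Queries?

**Theorem 4** *Fix any pair of rankings of width $m$. Let $1\le v\le m^2$ and $0<\Delta\le1/2$. Suppose that a method finds the sign of $\mathcal E(\tau)$, with error at most $\delta$, in every population on this pair that satisfies Assumption 1, $\operatorname{Var}(\tau)\le v$ and $|\mathcal E(\tau)|\ge\Delta$.*

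*(a) Then $N\ge v\lambda/(22\Delta^2)$, even if the method is told $X$ and $L$ for every query.*

*(b) If the method sees only clicks and $A_m\cap B_m=\emptyset$, then also $N\ge m\lambda/(64\Delta^2)$.*

**Proof** (a) Let $\kappa=\lfloor\sqrt v\rfloor$ and choose $L$ with $m_L=m$. One user is attracted by exactly $\kappa$ links of $A_L\setminus B_L$, and another by exactly $\kappa$ links of $B_L\setminus A_L$. Their effects are $\kappa$ and $-\kappa$.

Put $x=\Delta/\kappa\le1/2$. In $P_\pm$, give the first user probability $(1\pm x)/2$ and the second the rest. The means are $\pm\Delta$ and the variances are at most $v$. Even when the user's identity is observed,

$$\chi^2(P_+\|P_-)=\frac{4x^2}{1-x^2}\le\frac{16x^2}{3}. \tag{9}$$

Since $\kappa^2\ge v/4$, this is at most $22\Delta^2/v$. Apply Lemma 2.

(b) Let $L=m$. Encode $X\subseteq A_m\cup B_m$ by $2m$ bits, with a one for each link of $A_m\cap X$ and of $B_m\setminus X$. The number of ones is $m+\tau$. Let $Q_\pm$ be uniform on the strings with $m\pm1$ ones, and put

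$$P_\pm=\tfrac{1\pm\Delta}{2}\,Q_++\tfrac{1\mp\Delta}{2}\,Q_- .$$

The means are $\pm\Delta$ and the variances are at most one.

Any list reveals at most $m$ of the bits, and we may give the method exactly $m$. Under $Q_\pm$, a particular revealed string with $s$ ones has probability $\binom{m}{s\mp1}\big/\binom{2m}{m+1}$. Its probability under $P_\pm$ is therefore $\bar Q\,(1\pm\Delta\varphi)$, where $\bar Q$ is the average of these two probabilities and

$$\varphi=\frac{(2s-m)(m+1)}{s^2+(m-s)^2+m},\qquad |\varphi|\le\min\left\{1,\frac{2|2s-m|}{m}\right\}.$$

Under $Q_\pm$, the count $s$ is hypergeometric with mean $(m\pm1)/2$ and variance at most $m/4$. Hence $\mathcal E_{\bar Q}(2s-m)^2\le m+1\le 2m$, and $\mathcal E_{\bar Q}(\varphi^2)\le 8/m$. It follows that

$$\chi^2(P_+\|P_-)=\mathcal E_{\bar Q}\left(\frac{4\Delta^2\varphi^2}{1-\Delta\varphi}\right)\le\frac{64\Delta^2}{m}.$$

Apply Lemma 2 again. ∎

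By Theorems 3 and 4(a), the worst-case sample size for every pair of rankings is

$$\Theta\bigl(m^2\Delta^{-2}\ln(1/\delta)\bigr).$$

Under a variance bound $v\in[m,m^2]$, it is $\Theta(v\Delta^{-2}\ln(1/\delta))$. Throughout this range, complete knowledge of each sampled user would save only a constant factor. Part (b) shows that the additive term in Theorem 3 cannot be reduced in order for all pairs.

### 6.2 Could Merged Rankings Do as Well?

**Theorem 5** *Let $n\ge2$, $A=(1,\dots,n-1,z)$, $B=(z,1,\dots,n-1)$ and $0<\Delta\le1/4$. Suppose that a method in Experiment Setup 1 sees only clicks. Suppose also that it finds the sign of $\mathcal E(\tau)$, with error at most $\delta$, in every population on this pair that satisfies Assumption 1 and $|\mathcal E(\tau)|\ge\Delta$. Then*

$$N\ge\frac{n\lambda}{176\,\Delta^2}.$$

*If the method shows only $A$ and $B$, then $N\ge n^2\lambda/(288\,\Delta^2)$.*

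This pair has width one, so Experiment Setup 2 needs $O(\Delta^{-2}\ln(1/\delta))$ queries for every $n$.

**Proof** Every allowed prefix is $\{1,\dots,i\}$, with or without $z$. So every allowed list is $(1,\dots,n-1)$ with $z$ inserted at some position $t$. The choice $t=1$ gives $B$ and $t=n$ gives $A$.

For $0\le j\le n$, let $w_j=6j(n-j)/(n^3-n)$. These weights satisfy

$$\sum_jw_j=1,\qquad w_0=w_n=0,\qquad w_j\le\frac2n,\qquad |w_{j+1}-w_j|\le\frac6{n^2}.$$

For $\eta=\pm\Delta$, define a population as follows.

| $X$ | $L$ | $\tau$ | Probability |
|---|---|---|---|
| $\{1,\dots,j\}$, for $1\le j<n$ | $j$ | $1$ | $(1/4+\eta)\,w_j$ |
| $\{1,\dots,j\}$, for $0\le j<n$ | $n$ | $0$ | $1/(2n)-\eta\, w_j$ |
| $\{z\}$ | $1$ | $-1$ | $1/4$ |

The probabilities are non-negative and sum to one, and $\mathcal E(\tau)=\eta$.

Fix $t$. A user in the first row clicks $\{1,\dots,j\}$ if $j<t$, and $\{1,\dots,j-1\}$ otherwise. The probability of the click set $\{z\}$ does not depend on $\eta$. For $0\le j<n$, the probability of the click set $\{1,\dots,j\}$ is affine in $\eta$, with slope

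$$c_j=w_j\mathbf 1[j<t]+w_{j+1}\mathbf 1[j+1\ge t]-w_j=
\begin{cases}0,&j<t-1,\\ w_t,&j=t-1,\\ w_{j+1}-w_j,&j\ge t.\end{cases}$$

For $\eta=-\Delta$, the second row alone gives each of these sets probability at least $1/(2n)$. Therefore

$$\chi^2(P_{\Delta}\|P_{-\Delta})\le 8n\Delta^2\sum_jc_j^2\le 8n\Delta^2\left(\frac4{n^2}+\frac{36}{n^3}\right)\le\frac{176\Delta^2}{n}.$$

For $t=n$, every slope is zero. For $t=1$, every slope equals $w_{j+1}-w_j$, so the bound improves to $288\Delta^2/n^2$. Lemma 2 gives both claims. ∎

### 6.3 What if Stopping Depends on the Links Read?

Assumption 1 excludes a user who leaves after finding a good answer. The following weaker assumption allows this.

**Assumption 3** *Each query comes with a family $\Phi$ of sets of links that is closed under taking supersets. It also comes with a set function $g$ satisfying $g(\emptyset)=0$ and $g(S\cup\{d\})-g(S)\in\{0,1\}$. Neither depends on the list shown. If $S$ is the set of links above $d$, the user reads $d$ exactly when $S\notin\Phi$, and then clicks it exactly when $g(S\cup\{d\})=g(S)+1$.*

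With $g(S)=|S\cap X|$, this covers the following users:

- Stopping at size $L$ gives Assumption 1.
- Stopping when $S$ meets $X$ gives the cascade model.
- Stopping at a satisfying link of $X$, or at a geometric depth, gives the dynamic Bayesian network model [4].
- Stopping after a quota of clicks, or when a budget of reading time is spent, is also allowed.

Let $\tau$ again be the number of clicks on $A$ alone minus the number on $B$ alone. The governing parameter is now the largest *shift*, $h=\max_d\,(q(d)-p(d))$.

**Experiment Setup 3 (Blocks)** *Divide the positions into consecutive blocks of length $h$, the last possibly shorter. For each block $i$, draw an independent fair sign $\xi_i$. Fill the block with the highest links not yet shown from $A$ if $\xi_i=+1$, and from $B$ otherwise. Let $Y_i$ be the number of clicks in block $i$, and let $J$ be the block of the last click. Record*

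$$W'=2\bigl(\xi_JY_J+\xi_{J-1}(Y_{J-1}+Y_J)\bigr),$$

*where $\xi_0=Y_0=0$. If there is no click, record $W'=0$.*

**Theorem 6** *Consider Experiment Setup 3 under Assumption 3.*

*(a) For every pair of rankings and every user, $\mathcal E(W'\mid A,B,\Phi,g)=\tau$ and $|W'|\le6h$.*

*(b) If all pairs have shift at most $h$, the average of $W'$ over $N\ge72h^2\Delta^{-2}\ln(2/\delta)$ queries has error less than $\Delta$ as an estimate of $\mathcal E(\tau)$, with probability at least $1-\delta$.*

*(c) For any pair of shift $h$ and $0<\Delta\le1/4$, every method with this accuracy and confidence in all populations satisfying Assumption 3 needs $N\ge h^2\lambda/(22\Delta^2)$.*

**Proof** (a) Let $S_i$ be the set of links in the first $i$ blocks, with $S_0=\emptyset$. Read prefix indices above $n$ as $n$. The definition of $h$ gives

$$A_j\cup B_j\subseteq A_{j+h}\cap B_{j+h}.$$

By induction, $S_i=A_{ih}$ if $\xi_i=+1$, and $S_i=B_{ih}$ otherwise. So the links in block $i$, and the set above each of them, depend only on $(\xi_{i-1},\xi_i)$. By Assumption 3, the same holds for $Y_i$.

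For a function $f$ of two independent fair signs,

$$2\,\mathcal E\bigl((\xi+\xi')f(\xi,\xi')\bigr)=f(1,1)-f(-1,-1).$$

For the first block, similarly, $2\,\mathcal E(\xi_1Y_1)=Y_1(1)-Y_1(-1)$. Setting all signs to $+1$ produces $A$, and setting all to $-1$ produces $B$. Summing over blocks, with $Y_i=0$ beyond the last one, gives

$$\tau=2\sum_{i\ge1}\mathcal E\bigl(\xi_i(Y_i+Y_{i+1})\bigr). \tag{10}$$

Let $\Lambda_i$ indicate a click in some block after $i+1$. It does not depend on $\xi_i$. When $\Lambda_i=1$, the user has read the first $i+1$ blocks completely, because $\Phi$ is closed under supersets. Hence

$$(Y_i+Y_{i+1})\Lambda_i=\bigl(g(S_{i+1})-g(S_{i-1})\bigr)\Lambda_i .$$

The right side does not depend on $\xi_i$, so its product with $\xi_i$ has mean zero. We may therefore insert the factor $1-\Lambda_i$ in each term of (10). Only the terms $i=J-1$ and $i=J$ can then be nonzero, and twice their sum is $W'$. The bound on $|W'|$ follows from $Y_i\le h$.

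(b) For i.i.d. variables in an interval of length $12h$, Hoeffding's inequality [3] bounds the probability of an error of at least $\Delta$ by $2\exp(-N\Delta^2/(72h^2))$.

(c) Choose a link $z$ whose ranks differ by $h$. A user who clicks everything and stops after $z$ has $|\tau|=h$. Give this user probability $(1\pm x)/2$, where $x=2\Delta/h\le1/2$, and give the rest to a user who never clicks. The two means differ by $2\Delta$, so an estimate with error less than $\Delta$ distinguishes the populations. By (9), $\chi^2\le22\Delta^2/h^2$. Apply Lemma 2. ∎

The gain over A/B testing is again unbounded. Let $A=(1,\dots,2n-2)$, and let $B$ exchange links $2j-1$ and $2j$ for every $j$, so that $h=1$. In the table of Section 6.2, replace link $j$ by link $2j-1$ and $z$ by link 2. Use depth $2j-1$ in the first row and the full depth in the second. Up to this renaming, the click distributions on $A$ and $B$ are unchanged. An A/B test therefore still needs $n^2\lambda/(288\Delta^2)$ queries, while the bound in Theorem 6(b) does not depend on $n$.

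## 7 Conclusions and Future Work

For users whose reading depth and interests do not depend on the list shown, a combined ranking can measure the A/B effect exactly. Its worst-case sample size is governed by the width of the pair and is optimal up to a constant factor. Merged rankings cannot attain this rate in general. When stopping depends on the set of links read, exact measurement remains possible, and the largest shift governs the cost of estimation.

These are worst-case results, and no user study is reported. The constants have not been optimized. The separations use long lists and users who click often, so they do not establish an advantage on short lists with few clicks.

It remains open whether the additive term in Theorem 3 is necessary for every pair when lists must be considerate. Other open questions concern comparisons of many rankings at once, and users whose stopping depends on the order in which they read the links.
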